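# The Exchange Rate between Model Memory and Samples in Non-Markovian Reward Decision Processes

Claude

*Autonomous unpublished manuscript*

## Abstract

In a non-Markovian reward decision process (NMRDP), rewards are issued by an automaton with $Q$ states, while the environment, with $S$ states and $A$ actions, remains Markovian. A model-based agent can learn the environment once and reuse it in every automaton state, which saves a factor $Q$ in samples. We determine how much memory this saving requires. With $b$ bits for each entry of the $S\times A\times S$ transition table, the optimal PAC-MDP sample complexity is
$$S^{1+o(1)}\,(1+Q\,2^{-b})/\varepsilon^2 .$$
This holds for a fixed discount and action set, polynomially small $\varepsilon$, and $Q$ polynomially smaller than $S$. Each bit per entry therefore halves the effective size of the automaton. The lower bound applies to every learning algorithm, whatever it stores. The upper bound is attained in polynomial time by Residue-QR-Max, which keeps the *least* significant digits of its model and recovers the leading digits from fresh experience.

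## 1 Introduction

Many tasks in Reinforcement Learning (RL) are specified by conditions on the whole history, such as completing subgoals in a given order. NMRDPs describe such tasks with a finite automaton, or reward machine, that reads the visited states [Bacchus et al., 1996; Toro Icarte et al., 2022]. A standard algorithm can be run on the product of environment and automaton, but it then learns the same dynamics $Q$ times.

Trapasso, Iocchi and Patrizi [2025] remove this repetition with QR-Max. Their agent observes the automaton state but is not given the automaton. It keeps one table of transition counts and uses it in every automaton state it discovers. In their experiments it outperforms both product-space learners and model-free ones. This raises a basic question about model-based RL for NMRDPs: *how much of the model must an agent remember in order to reuse its samples?*

We answer it for all memory budgets from a few bits per entry upwards. With $bS^2A$ bits, the best possible number of steps that are not $\varepsilon$-optimal is
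$$\frac{S^{1+o(1)}}{\varepsilon^2}\Bigl(1+\frac{Q}{2^{b}}\Bigr).\tag{1}$$
The two ends of this curve are the product-space rate and the factorized rate. An agent with $o(S^2A)$ words of memory saves at most a factor $S^{o(1)}$, whether it holds value tables, network weights or a replay buffer. The full saving takes $\log_2Q\pm o(\log S)$ bits per entry. This threshold is set by the size of the automaton and not by the target accuracy.

The algorithm that attains (1) does not store an approximate model. Leading digits of a probability are cheap to measure again, and trailing digits are expensive. Residue-QR-Max therefore stores only the trailing ones. Its stored digits become a usable model when combined with a short run of new samples.

Our results concern worst-case, dense environments and the leading term in $1/\varepsilon$. We do not determine the optimal dependence on $A$ or on the discount factor.

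## 2 Related Work

Sharing samples across automaton states underlies the counterfactual updates of Toro Icarte et al. [2022] and the regret bounds of Bourel et al. [2023] and Lin and Zhang [2025]. These works assume a known reward machine. QR-Max extends R-Max [Brafman and Tennenholtz, 2002] to an unknown one, with a PAC-MDP bound that scales as $\varepsilon^{-3}$. None of these works studies the memory that sharing requires.

Strehl et al. [2006] call an algorithm model-free if it uses $o(S^2A)$ space. For Markovian rewards, such algorithms attain the minimax PAC-MDP rate at small $\varepsilon$ [Zhang et al., 2021], and the minimax rate with a simulator at every $\varepsilon$ [Chen et al., 2026]. Sun et al. [2019] separate model-based from model-free learning by restricting how states are accessed. Richens et al. [2025] show that a model can be extracted from a policy that achieves a rich family of goals. Chen et al. [2022] prove memory lower bounds for continual supervised learning. We know of no earlier work that determines the number of bits per transition needed for a given sample complexity.

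Several of our tools are borrowed.

- Storing a quantity modulo a small number, and decoding it from side information, is Wyner–Ziv coding [Wyner and Ziv, 1976]. It has been used for distributed mean estimation [Davies et al., 2021; Mayekar et al., 2021].
- Our exploration rule combines the explicit switch of Kearns and Singh [2002] with error bounds in the style of Kaufmann et al. [2021]. Delayed backups are analysed as in Jin et al. [2018].
- The lower bound uses digit-by-digit revelation, as in augmented indexing [Miltersen et al., 1998], and waiting states that multiply mistakes [Lattimore and Hutter, 2012]. Its core is a matrix–vector problem with side information, related to that of Chakraborty et al. [2018].

## 3 Background

We use $S,A,Q$ both for finite sets and for their sizes. An *NMRDP* consists of a transition kernel $P(x|s,a)$, an automaton update $\eta:Q\times S\to Q$, a reward $R:Q\times S\to[0,1]$, and an initial state. In the product state $z=(s,q)$, action $a$ draws $x\sim P(\cdot|s,a)$, pays $R(q,x)$, and leads to $(x,\eta(q,x))$. All rewards are thus paid by the automaton.

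Rewards are discounted by $\gamma\in(0,1)$, and $H=1/(1-\gamma)$. We write $V^\pi(z)$ for the value of a policy, and $V^*(z)$ and $V^*(z,a)$ for the optimal values. A pair $(s,a)$ is called a *row*.

As in QR-Max, the agent follows one infinite trajectory and observes $(s,q)$ and the rewards. It does not know $P$, $\eta$ or $R$. At step $t$ it selects a policy $\pi_t:S\times Q\to A$ and plays $\pi_t(z_t)$. The step is a *mistake* if $V^{\pi_t}(z_t)<V^*(z_t)-\varepsilon$.

A *$B$-bit learner* carries at most $B$ bits from one step to the next. It may read the time and an infinite random tape for free, and its computation is unrestricted. Let $N(B)$ be the least $N$ such that some $B$-bit learner makes at most $N$ mistakes, with probability at least $2/3$, on every NMRDP of the given size. The notation $\tilde O$ hides powers of $\log(2SQAH/(\varepsilon\delta))$, where $\delta$ is the failure probability.

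## 4 Trading Model Memory for Samples

**Theorem 1 (Exchange Rate).** *Fix $A\ge2$, $\gamma\in(0,1)$, $c>0$ and $C\ge2$. As $S\to\infty$, uniformly over $\log^2S\le Q\le S^{1-c}$, $S^{-C}\le\varepsilon\le S^{-2}$ and $b\ge2$,*
$$N(bS^2A)=S^{1+o(1)}\,(1+Q2^{-b})/\varepsilon^2 .$$

This section gives the upper bound and Section 5 the lower bound.

### 4.1 Residue-QR-Max Algorithm

Suppose successor $x$ occurs $k(x)$ times in $n$ samples of a row. Whatever its probability, $\sqrt{k(x)}$ fluctuates by only $O(1)$, so rounding it to an integer loses almost nothing. We store that integer modulo $2^b$. A fresh sample of size about $n4^{-b}$ locates it to within $2^{b-1}$, and the residue then determines it exactly.

**Parameters.** Let $\varepsilon,\delta\in(0,1)$, let $b\ge0$ be an integer, and let $C_0$ be a large absolute constant. Set
$$\iota=C_0\ln\frac{2SQAH}{\varepsilon\delta},\quad \lambda=\lceil\iota^2\rceil,\quad \mu=\frac1{10H},\quad \varepsilon'=\frac{\varepsilon}{4\lceil H\ln(2H^2/\varepsilon)\rceil},$$
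$$\beta(n)=100\bigl(H\sqrt{\iota/n}+SH^2\iota/n\bigr).$$
Let $m$ be the least power of two with $2\lambda\beta(m)\le\varepsilon'/(8H)$. Let $n_0$ be the least of $1,2,4,\dots,m$ that exceeds $36\iota m4^{-b}$, or $m$ if none does.

**Blocks and Cells.** Exact counters for all successors would exceed the memory budget. We therefore split the successors into $\lambda$ classes of size at most $\lceil S/\lambda\rceil$. A *cell* is a row together with a class.

For each length $n\in\{1,2,4,\dots,m\}$, the samples recorded for a row are cut into consecutive *blocks* of length $n$. These blocks are assigned to the classes cyclically. A block counts only the successors in its class.

**Values and Widths.** For each class $c$ the agent keeps a partial value $\hat V_c(z,a)$, initially $0$, and a *width* $U_c(z,a)$, initially $H$. Their sums over $c$ are $\hat V(z,a)$ and $U(z,a)$. Let $\hat V(z)$ be $\max_a\hat V(z,a)$ clipped to $[0,H]$, and let $U(z)=\min\{H,\max_aU(z,a)\}$.

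If the automaton transition $(q,x)$ has been recorded, set
$$G(q,x)=R(q,x)+\gamma\hat V(x,\eta(q,x)),\qquad D(q,x)=\gamma U(x,\eta(q,x)).$$
Otherwise set $G(q,x)=0$ and $D(q,x)=H$.

To *offer* an estimate $\tilde p$ of size $n$ to the cell $(s,a,c)$, compute for every $q$
$$V'=\sum_{x\in c}\tilde p(x)G(q,x),\qquad U'=(1+\mu)\sum_{x\in c}\tilde p(x)D(q,x)+\beta(n).\tag{2}$$
If $U'<U_c(s,q,a)$, replace $(\hat V_c,U_c)$ at $(s,q,a)$ by $(V',U')$. Recorded rewards, $V'$ and $U'$ are rounded up to multiples of $1/m$.

> **Algorithm 1. Residue-QR-Max** (one step, in state $z=(s,q)$)
>
> 1. **Exploit.** If $U(z)\le\varepsilon'$, or $\lfloor e^{\iota/2}\rfloor$ exploration steps have been made, follow the greedy policy of $\hat V$, record nothing, and end the step.
> 2. **Explore.** Follow the greedy policy of $U$, playing $a$ and observing $x$. Record $\eta(q,x)$ and $R(q,x)$. Add $x$ to the open blocks of row $(s,a)$.
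> 3. **Store.** Whenever a cell's first block of length $n$ ends, with counts $k(\cdot)$, round each $\sqrt{k(x)}$ independently to a neighbouring integer $r(x)$ with $\mathbb E\,r(x)^2=k(x)$. Overwrite the cell's record with $n$ and the residues $r(x)\bmod2^b$.
> 4. **Back up.** Whenever a block of length $n$ ends, offer $k/n$ with size $n$.
> 5. **Decode.** If that block has length $n_0<m$, let $n'$ be the length in the cell's record. For each $x$, let $r(x)$ be the integer with the stored residue that is nearest to $\sqrt{n'k(x)/n_0}$. Offer $r^2/n'$ with size $n'$, then discard it.

### 4.2 Theoretical Guarantees of Residue-QR-Max

Let $G^*(q,x)=R(q,x)+\gamma V^*(x,\eta(q,x))$, which lies in $[0,H]$. For a fixed row we abbreviate $P(x|s,a)$ to $P(x)$.

**Lemma 2 (Accuracy and Recovery).** *With probability at least $1-\delta/2$, every decoding returns the integers produced in Step 3, and every estimate $\tilde p$ of size $n$ offered to a cell with class $c$ satisfies, for all $x\in c$ and all $q$,*
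$$\bigl|\sqrt{\tilde p(x)}-\sqrt{P(x)}\bigr|\le2\sqrt{\iota/n},\qquad\Bigl|\sum_{x\in c}(\tilde p(x)-P(x))G^*(q,x)\Bigr|\le3H\sqrt{\iota/n}.\tag{3}$$

**Lemma 3 (Valid Widths).** *On the event of Lemma 2, the greedy policy of $\hat V$ is $\varepsilon$-optimal from every $z$ with $U(z)\le\varepsilon'$.*

**Theorem 4 (PAC-MDP Bound).** *Residue-QR-Max uses $(b+1)S^2A+\tilde O(SQA)$ bits and polynomial time per step. With probability at least $1-\delta$, its number of mistakes is*
$$\tilde O\Bigl(\frac{SAH^7}{\varepsilon^2}\bigl(1+Q2^{-b}\bigr)+\frac{S^2QAH^5}{\varepsilon}\Bigr).$$

*Proof Sketch.* Only exploration steps can be mistakes. Their number is roughly the accumulated estimation error divided by $\varepsilon$. A triple $(s,q,a)$ has error about $i^{-1/2}$ on its $i$-th visit. After about $n_0$ visits, decoding gives it the accuracy of all samples of its row. Each triple thus contributes $\sqrt{n_0}\approx2^{-b}/\varepsilon$, and each row contributes $\sqrt m\approx1/\varepsilon$. Appendix A gives the full proofs.

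**Known Reward Machines.** Suppose the automaton is supplied as read-only input, so that all its transitions count as recorded from the start. Then the widths never depend on $q$, and the proof may group visits by row instead of by triple. The factor $1+Q2^{-b}$ disappears, even at $b=0$. The term $Q2^{-b}$ in (1) is therefore caused by discovering the task while learning.

## 5 A Matching Lower Bound

A new automaton state can present a new reward vector $f$. Acting well then requires the product of the transition matrix with $f$. The next lemma says that this product is unpredictable when any constant fraction of the matrix's bits is missing. We write $p(X|W)$ for the conditional probability, given $W$, of the realized value of $X$.

**Lemma 5 (Unpredictable Products).** *Fix $\kappa,\xi>0$ and an integer $g\ge1$. Let $n=gd$, $\ell=\ln n$, $\Delta=\ell^{10}\sqrt n$, and let $h\ge\xi\ell$ be an integer. Let $X$ be a random matrix in $\{0,\dots,2^h-1\}^{d\times n}$, let $W$ be any random variable, and let $f\sim\mathcal N(0,I_n)$ be independent of $(X,W)$. For every measurable $\varphi$,*
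$$\Pr\bigl[\,p(X|W)\le2^{-\kappa hdn}\ \text{ and }\ \|Xf-\varphi(W,f)\|_\infty\le\Delta\,\bigr]\le2^{-\Omega(n)},$$
*where the implied constant depends only on $\kappa,\xi,g$.*

**Theorem 6 (Memory Lower Bound).** *Fix $A\ge2$, $\gamma\in(0,1)$ and $\nu>0$. For all sufficiently large $S$, all $\log^2S\le Q\le S$, all $\varepsilon\le S^{-2}$ and all $b\ge0$,*
$$N(bS^2A)\ \ge\ S^{1-\nu}\,(1+Q2^{-b})/\varepsilon^2 .$$

*Proof Sketch.* We hide slightly more than $b$ random digits in almost every table entry, so some layer of digits is missing from memory. The automaton tests each layer by a binary search: it repeatedly offers a sure payment against a gamble on a row. A learner that makes few mistakes reveals $Xf$ through its choices. This contradicts Lemma 5, whose exponential bound allows a union bound over the rows that the learner samples heavily.

If the missing layer changes values by $e$, relearning it takes about $S/e^2$ samples. A waiting state makes each sample cost $e/\varepsilon$ mistakes. Since $e\lesssim2^b\varepsilon$, the total is at least about $S2^{-b}/\varepsilon^2$. The automaton repeats the tests $\Omega(Q/\log S)$ times. Appendix B gives the full proof.

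**Proof of Theorem 1.** Theorem 6 gives the lower bound. For the upper bound, apply Theorem 4 with $\delta=1/3$ and $\lfloor b\rfloor-2$ residue bits. The memory fits because $Q\le S^{1-c}$. The second term of the mistake bound is dominated because $\varepsilon\le S^{-2}$. ∎

**Comparison with Rounded Models.** In the hard family for $b=1$, all transition probabilities lie within relative error $\varepsilon S^{1/2+\nu}$ of one fixed kernel. A model of that accuracy can be given to the learner for free, and the product-space lower bound still holds. In contrast, about $\log_2Q$ trailing bits suffice for the whole saving.

## 6 Conclusions

For NMRDPs with an unknown automaton, each bit of memory per transition halves the cost of relearning the environment, until the factorized rate is reached. This shows that the model-sized memory of QR-Max is necessary for its advantage in the worst case. It also shows that an optimal compressed model can consist of residues rather than rounded probabilities. Open questions include the optimal dependence on $A$ and $H$, the regime of coarse accuracy, and the corresponding law for sparse environments.

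## References

- F. Bacchus, C. Boutilier, A. Grove. Rewarding behaviors. *AAAI*, 1996.
- H. Bourel, A. Jonsson, O.-A. Maillard, M. S. Talebi. Exploration in reward machines with low regret. *AISTATS*, 2023.
- R. Brafman, M. Tennenholtz. R-max: a general polynomial time algorithm for near-optimal reinforcement learning. *JMLR* 3, 2002.
- D. Chakraborty, L. Kamma, K. G. Larsen. Tight cell probe bounds for succinct Boolean matrix-vector multiplication. *STOC*, 2018.
- X. Chen, C. Papadimitriou, B. Peng. Memory bounds for continual learning. *FOCS*, 2022.
- Z. Chen, C. Lu, Z. Zhang. Optimal model-free sample complexity for time-homogeneous MDPs. arXiv:2612.20059, 2026.
- P. Davies, V. Gurunathan, N. Moshrefi, S. Ashkboos, D. Alistarh. New bounds for distributed mean estimation and variance reduction. *ICLR*, 2021.
- C. Jin, Z. Allen-Zhu, S. Bubeck, M. I. Jordan. Is Q-learning provably efficient? *NeurIPS*, 2018.
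- E. Kaufmann, P. Ménard, O. D. Domingues, A. Jonsson, E. Leurent, M. Valko. Adaptive reward-free exploration. *ALT*, 2021.
- M. Kearns, S. Singh. Near-optimal reinforcement learning in polynomial time. *Machine Learning* 49, 2002.
- T. Lattimore, M. Hutter. PAC bounds for discounted MDPs. *ALT*, 2012.
- X. Lin, X. Zhang. Efficient reinforcement learning in probabilistic reward machines. *AAAI*, 2025.
- P. Mayekar, A. T. Suresh, H. Tyagi. Wyner–Ziv estimators: efficient distributed mean estimation with side-information. *AISTATS*, 2021.
- P. B. Miltersen, N. Nisan, S. Safra, A. Wigderson. On data structures and asymmetric communication complexity. *JCSS* 57, 1998.
- J. Richens, D. Abel, A. Bellot, T. Everitt. General agents contain world models. *ICML*, 2025.
- A. Strehl, L. Li, E. Wiewiora, J. Langford, M. Littman. PAC model-free reinforcement learning. *ICML*, 2006.
- W. Sun, N. Jiang, A. Krishnamurthy, A. Agarwal, J. Langford. Model-based RL in contextual decision processes: PAC bounds and exponential improvements over model-free approaches. *COLT*, 2019.
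- R. Toro Icarte, T. Klassen, R. Valenzano, S. McIlraith. Reward machines: exploiting reward function structure in reinforcement learning. *JAIR* 73, 2022.
- A. Trapasso, L. Iocchi, F. Patrizi. Model-based reinforcement learning in discrete-action non-Markovian reward decision processes. arXiv:2512.14617, 2025.
- A. Wyner, J. Ziv. The rate-distortion function for source coding with side information at the decoder. *IEEE Trans. Inf. Theory* 22, 1976.
- Z. Zhang, Y. Zhou, X. Ji. Model-free reinforcement learning: from clipped pseudo-regret to sample complexity. *ICML*, 2021.

## A Detailed Proofs for Residue-QR-Max

### A.1 Notation and Preliminaries

We generate the exploration samples of each row in advance, as an i.i.d. sequence. Every block is then a fixed segment of this sequence. If $k\sim\mathrm{Bin}(n,p)$, the Chernoff bound and the inequality $\mathrm{kl}(p'\|p)\ge(\sqrt{p'}-\sqrt p)^2$ give
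$$\Pr\bigl[|\sqrt k-\sqrt{np}|>\sqrt\iota\bigr]\le2e^{-\iota}.\tag{A.1}$$
For large $C_0$, the parameter choices give $1+\log_2m\le\iota$ and
$$\sqrt m=\tilde O(H^3/\varepsilon+SH),\qquad\sqrt{n_0}=\tilde O(1+2^{-b}\sqrt m).\tag{A.2}$$
The widths, and hence $D$, never increase.

### A.2 Proof of Lemma 2 (Accuracy and Recovery)

Fix a block of length $n$. Inequality (A.1) gives the first part of (3) for $k/n$. It also gives it for $r^2/n$, since $|r(x)-\sqrt{k(x)}|\le1$.

By Hoeffding's inequality, the sum in (3) for $k/n$ is at most $H\sqrt{\iota/(2n)}$ in absolute value, except with probability $2e^{-\iota}$. Given the counts, the variables $r(x)^2-k(x)$ are independent and centred, with ranges of length at most $3\sqrt{k(x)}$. Since $\sum_xk(x)\le n$, rounding changes the sum by at most $3H\sqrt{\iota/(2n)}$, except with probability $2e^{-\iota}$. This gives the second part of (3).

There are at most $SA\iota e^{\iota/2}$ blocks, each with at most $S+2Q$ such events. For large $C_0$, all of them hold with probability at least $1-\delta/2$.

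On this event, a stored integer $r(x)$ and a count $k(x)$ from a block of length $n_0<m$ satisfy
$$\bigl|r(x)-\sqrt{n'k(x)/n_0}\bigr|\le2\sqrt\iota+\sqrt{\iota n'/n_0}\le3\sqrt{\iota m/n_0}<2^{b-1}.$$
So Step 5 recovers $r(x)$ exactly. ∎

### A.3 Proof of Lemma 3 (Valid Widths)

Use $(u+v)^2\le(1+\mu)u^2+(1+1/\mu)v^2$ in the first part of (3). Since $0\le D\le H$,
$$\sum_{x\in c}\tilde p(x)D(q,x)\le(1+\mu)\sum_{x\in c}P(x)D(q,x)+44SH^2\iota/n,\tag{A.3}$$
and the same holds with $\tilde p$ and $P$ exchanged.

We claim that at all times, for $z=(s,q)$,
$$\Bigl|\hat V_c(z,a)-\sum_{x\in c}P(x)G^*(q,x)\Bigr|\le U_c(z,a),\qquad\sum_{x\in c}P(x)D(q,x)\le U_c(z,a).\tag{A.4}$$
Both inequalities hold initially. Suppose they hold before an offer. Then $|\hat V(z)-V^*(z)|\le U(z)$, so $|G-G^*|\le D+1/m$. Also $\sum_x\tilde p(x)\le4$, because $r(x)^2\le4k(x)$. The error of $V'$ is therefore at most
$$3H\sqrt{\iota/n}+\sum_{x\in c}\tilde p(x)D(q,x)+5/m\le U'.$$
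The exchanged form of (A.3) gives the second inequality for $U'$. It persists because $D$ never increases. This proves (A.4).

Sum (A.4) over $c$. The first inequality shows that the greedy policy $\pi$ satisfies $V^*(z)-V^*(z,\pi(z))\le2U(z)$. Since $D(q,x)\ge\gamma U(x,\eta(q,x))$, the second shows that $\gamma\,\mathbb E[U(z')\mid z,a]\le U(z)$ for every action. Hence
$$V^*(z_0)-V^\pi(z_0)=\sum_{k\ge0}\gamma^k\,\mathbb E\bigl[V^*(z_k)-V^*(z_k,\pi(z_k))\bigr]\le\sum_{k\ge0}\min\{2U(z_0),\gamma^kH\}.$$
If $U(z_0)\le\varepsilon'$, the first $\lceil H\ln(2H^2/\varepsilon)\rceil$ terms contribute at most $\varepsilon/2$, and so do the rest. ∎

### A.4 Proof of Theorem 4

**1. Memory.** The residues take $bS^2A$ bits. A row has at most $\iota$ open blocks, each with $\lceil S/\lambda\rceil$ counters of at most $\iota$ bits. These take at most $S+\iota^2$ bits per row. All other data take $\tilde O(SQA)$ bits. A step makes at most $\iota+1$ offers, so it runs in polynomial time.

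**2. Setup.** Assume the event of Lemma 2. Let $\mathcal T$ consist of the first $T$ exploration steps, for any $T$ that is reached. A subscript $t$ denotes the value before step $t$. Define
$$\Sigma=\sum_{t\in\mathcal T}U_t(z_t)\ge T\varepsilon',\qquad y_t=\sum_xP(x|s_t,a_t)D_t(q_t,x),\qquad Y=\sum_{t\in\mathcal T}y_t .$$

**3. Bounding $Y$ by $\Sigma$.** For $v\in[0,1]$ we have $e^{-\mu v}\le1-(1-e^{-\mu})v$, and $\mu/(1-e^{-\mu})\le1+\mu$. Apply Ville's inequality to the resulting exponential supermartingale. With probability at least $1-\delta/2$, for all $T$,
$$Y\le(1+\mu)\sum_{t\in\mathcal T}D_t(q_t,s_{t+1})+O(H^2\iota).$$
At most $SQ$ terms involve an unrecorded automaton transition. The others equal $\gamma U_t(z_{t+1})$. Replacing $U_t$ by $U_{t+1}$ in them changes the sum by at most $SQH$, which bounds the total decrease of $U$.

If $t'$ is the exploration step following $t$, then $U_{t+1}(z_{t+1})\le U_{t'}(z_{t'})$. Indeed, either $t'=t+1$, or the left side is at most $\varepsilon'$. Thus
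$$Y\le(1+\mu)\gamma\Sigma+O(SQH+H^2\iota).\tag{A.5}$$

**4. Bounding $\Sigma$ by $Y$.** Let $t_1<t_2<\cdots$ be the visits in $\mathcal T$ to a fixed triple $(s,q,a)$. Visits with $i<\lambda/\mu$ contribute $\tilde O(H^2)$ to $\Sigma$.

For any other $i$, let $n$ be the largest power of two with $n\le n_0$ and $\lambda n\le\mu i$. Let $N\ge i-1$ be the number of samples of the row before $t_i$. For each class, a block of length $n$ ended within the last $\lambda n$ of these samples. It therefore ended no earlier than visit $\lceil(1-\mu)i\rceil$ of the triple.

By (2) and (A.3), an offer of size $n'$ has $U'\le(1+\mu)^2\sum_{x\in c}P(x)D(q,x)+2\beta(n')$. Summing over classes gives
$$U_{t_i}(z_{t_i})\le(1+\mu)^2\,y_{t_{\lceil(1-\mu)i\rceil}}+2\lambda\beta(n_i),$$
where $n_i$ is the following lower bound on the best size offered when those blocks ended.

- If $n<n_0$, then $i<\lambda n_0/\mu$ and we take $n_i=\mu i/(2\lambda)$. These error terms sum to $\tilde O(H^2\sqrt{n_0}+SH^3)$ per triple.
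- If $n=n_0$, we take $n_i=\min\{m,N/(4\lambda)\}$. This is immediate when $n_0=m$. Otherwise the decoding took place after $N-\lambda n_0\ge N/2$ samples. By then each cell had completed a block of every allowed length up to $N/(2\lambda)$. These error terms sum to $\tilde O(H\sqrt m+SH^2)$ per row, plus $2\lambda\beta(m)T\le\Sigma/(8H)$ overall.

The sequence $y_{t_i}$ is non-increasing. Comparison with an integral gives $\sum_iy_{t_{\lceil(1-\mu)i\rceil}}\le(1-\mu)^{-1}\sum_iy_{t_i}$. Hence
$$\Sigma\le\frac{(1+\mu)^2}{1-\mu}Y+\frac{\Sigma}{8H}+\tilde O\bigl(SQA(H^2\sqrt{n_0}+SH^3)+SAH\sqrt m\bigr).\tag{A.6}$$

**5. Combining the Bounds.** We have $(1+\mu)^3\gamma/(1-\mu)\le e^{5\mu-1/H}\le1-1/(4H)$. By (A.5) and (A.6), $\Sigma$ is at most $O(H)$ times the last term of (A.6). Dividing by $\varepsilon'$ and using (A.2) bounds $T$ as stated.

For large $C_0$ this bound is below $\lfloor e^{\iota/2}\rfloor$, so the cap in Step 1 is never reached. By Lemma 3, no exploitation step is a mistake. ∎

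## B Detailed Proofs for the Lower Bound

### B.1 Proof of Lemma 5 (Unpredictable Products)

We may assume $\kappa\le1$. Let $s=\lfloor\kappa d/5\rfloor$. Call a vector or matrix *bounded* if its entries are integers in $(-2^h,2^h)$. Let $\mathcal V$ be the set of bounded $d\times n$ matrices whose rows all lie within Euclidean distance $4\Delta$ of a common subspace spanned by $s$ bounded vectors.

**1. The Set $\mathcal V$ Is Small.** There are at most $2^{(h+1)sn}$ choices of spanning vectors. The projection of a bounded row onto their span has norm at most $2^h\sqrt n$. The ball of that radius in the span has a $\sqrt n$-net of size at most $2^{(h+2)s}$.

Each row is within $5\Delta$ of a net point. By a volume bound, a ball of radius $5\Delta$ contains at most $(25\Delta/\sqrt n)^n$ integer points. For large $n$, therefore,
$$\log_2|\mathcal V|\le2(h+2)sn+dn\log_2(25\ell^{10})\le\kappa hdn/2 .$$

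**2. Other Matrices Rarely Give Small Products.** If $v$ is bounded and $v\notin\mathcal V$, we can greedily choose $s$ rows, each at distance more than $4\Delta$ from the span of the previous ones. Given the previous inner products with $f$, the next is Gaussian with standard deviation above $4\Delta$. It lies in $[-2\Delta,2\Delta]$ with probability at most $1/2$. So $\Pr[\|vf\|_\infty\le2\Delta]\le2^{-s}$.

**3. Collisions.** Condition on $W$. Let $\rho$ be the conditional law of $X$, restricted to values of probability at most $2^{-\kappa hdn}$. Let $p_0=\mathbb E_f\,\rho\{x:\|xf-\varphi(W,f)\|_\infty\le\Delta\}$. By Jensen's inequality,
$$p_0^2\le\sum_{x,x'}\rho(x)\rho(x')\Pr\bigl[\|(x-x')f\|_\infty\le2\Delta\bigr]\le|\mathcal V|\,2^{-\kappa hdn}+2^{-s}=2^{-\Omega(n)} .$$
Averaging over $W$ completes the proof. ∎

### B.2 The Hard Family

Assume $b\le\log_2S$; larger $b$ is treated at the end. Set
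$$\xi=\min\{\nu,1\}/10,\quad h=\lceil\xi\log_2S\rceil,\quad L=\lceil b/h\rceil+2,\quad g=\lceil9/\xi\rceil,$$
$$d=\Bigl\lfloor\frac{S-A-2L-1}{g+2}\Bigr\rfloor,\quad n=gd,\quad \ell=\ln n,\quad\Delta=\ell^{10}\sqrt n .$$
Then $L$ and $g$ are bounded and $h=\Theta(\ell)$. All asymptotic estimates below are uniform in $b$, $Q$ and $\varepsilon$.

For large $S$ we have $S^2/n^2\le1+\xi$, so $bS^2/n^2\le b+h$. With $B=bS^2A$, this gives
$$B\le(L-1)hn^2A,\qquad Lh\le b+3h.\tag{B.1}$$
Let $\theta_r=\varepsilon\sqrt n\,2^{h(L-r)}$ for $0\le r\le L$. Since $\varepsilon\le S^{-2}$, we have $\theta_0=o(1)$. For $r\ge1$, let
$$w_r=\theta_L/\theta_r,\qquad m_r=\lceil n/\theta_{r-1}^2\rceil,\qquad T_r=\lceil n^2/(\theta_{r-1}^2\ell^4)\rceil .$$

**Hidden Digits.** A *sheet* is a triple $\sigma=(r,a,i)\in[L]\times A\times[g]$, and $r$ is its *layer*. Sheets are ordered lexicographically. For each sheet, draw an independent uniform matrix $X^\sigma\in\{0,\dots,2^h-1\}^{d\times n}$. For $j\in[d]$ define
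$$u_{a,i,j}=\sum_{r=1}^L\theta_rX^{(r,a,i)}_j\in[0,\theta_0)^n,$$
where $X_j$ is row $j$ of $X$. Superscripts $<r$ and $>r$ restrict this sum to the corresponding layers. The entries of $u^{>r}$ lie in $[0,\theta_r)$.

**Environment.** There are $n$ *core* states, indexed by $(i,j)\in[g]\times[d]$. The other states are $\mathrm{blank}_0,\dots,\mathrm{blank}_d$, together with $\mathrm{choice}_j$, $\mathrm{tag}_a$, $\mathrm{hub}_r$ and $\mathrm{bell}_r$. Any remaining states are unreachable. The process starts at a tag.

- From a tag or a bell, draw $r\in[L]$ uniformly. Go to $\mathrm{bell}_r$ with probability $1/T_r$, and to $\mathrm{hub}_r$ otherwise.
- From $\mathrm{hub}_r$, go to a uniform choice state with probability $w_r$, and otherwise stay.
- From $\mathrm{choice}_j$, action $1$ leads to the core state $(i,j)$ with $i$ uniform. Every other action leads to $\mathrm{blank}_j$.
- From the core state $(i,j)$, action $a$ leads to $\mathrm{tag}_a$ with probability $1/2$, and to each core state $x$ with probability $(1+u_{a,i,j}(x))/(4n)$. The remaining probability, at least $1/8$, goes to $\mathrm{blank}_0$.
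- Blank states move like core states with $u=0$.

**Automaton.** The automaton cycles through $\Phi=\lfloor Q/(3LAgh)\rfloor=\Omega(Q/\ell)$ *phases*. A phase contains one *test* for each sheet, in order. A test consists of $h$ *stages*. A stage in layer $r$ ends when $\mathrm{bell}_r$ is read.

Each test of $\sigma=(r,a,i)$ has its own independent $f\sim\mathcal N(0,I_n)$ and its own uniform $\zeta\in[0,\Delta)$. Let $Z=X^\sigma f$. For each $j$, run $h$ steps of binary search for $Z_j$, starting from the interval $[\zeta-2^{h-1}\Delta,\ \zeta+2^{h-1}\Delta)$. In the $l$-th stage, let $\tau_j$ be the $l$-th midpoint of this search. All midpoints lie in $\zeta+\Delta\mathbb Z$, and the final interval has length $\Delta$.

A stage pays rewards only in the following two situations, which three automaton states suffice to recognize.

- After $\mathrm{choice}_j$, reading $\mathrm{blank}_j$ pays
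$$\frac\gamma g\Bigl(\frac58+\frac{\langle\mathbf 1+u^{<r}_{a,i,j},f\rangle+\theta_r\tau_j}{16n\ell}\Bigr).$$
- After a choice state followed by a core state of the tested group $i$, the next state pays $1$ if it is $\mathrm{tag}_a$. It pays $(1+f_x/\ell)/4$ if it is the core state $x$, and $1/4$ otherwise.

Rewards are clipped to $[0,1]$. Clipping has no effect when $\|f\|_\infty\le\ell$.

**The Value of a Choice.** Suppose $\|f\|_\infty\le\ell$. In the second situation, action $a$ has mean reward
$$\frac58+\frac{\langle\mathbf 1+u_{a,i,j},f\rangle}{16n\ell}\ge\frac12,$$
and any other action has mean reward at most $3/8$. Actions do not affect the law of later visits to hubs, bells and choice states. So the optimal value of action $1$ at $\mathrm{choice}_j$ exceeds that of any other action by exactly
$$\frac{\gamma\theta_r}{16gn\ell}\,(Z_j-\tau_j+\psi_j),\qquad\psi_j=\langle u^{>r}_{a,i,j},f\rangle/\theta_r .\tag{B.2}$$

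**Randomness.** At a core state, we first toss a fair coin to decide whether to go to the tag. If not, the successor is the next entry of an i.i.d. *tape* for that row. Each phase has fresh tapes, and each entry is generated from its own uniform seed.

Let $\omega$ collect the coins, all other transition randomness, and the learner's random tape. Then $\omega$ is independent of the sheets, and it determines the times of all stage changes and hub visits.

### B.3 Proof of Theorem 6

Let $K=\lfloor n2^{-h(L+1)}/(2\varepsilon^2\ell^6)\rfloor$. By (B.1), $K\ge S^{1-5\xi}2^{-b}/\varepsilon^2$. Fix a $B$-bit learner, a phase, and an index $k\le K$. The *checkpoint* of a stage in layer $r$ is its $k$-th step at $\mathrm{hub}_r$. We show that, with probability $1-o(1)$, some checkpoint of the phase is a mistake.

**1. Typical Phases.** With probability $1-o(1)$, all of the following hold.

(a) In every test, $\|f\|_\infty\le\ell$, $\|Z\|_\infty\le2^h\ell\sqrt n$ and $\|\psi\|_\infty\le\ell\sqrt n$. This follows from Gaussian tail bounds. In particular, every $Z_j$ lies in the initial search interval.

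(b) In every test, at most $d/\ell^3$ indices $j$ have $Z_j$ within $\Delta/\ell^4$ of $\zeta+\Delta\mathbb Z$. Each index has this property with probability $2/\ell^4$, so Markov's inequality applies.

(c) For each $r$, at most $n/\ell^2$ tapes are read beyond position $m_r$ by the end of layer $r$. To see this, note that there are $O(\ell)$ stages up to that point. Each reads $O(T_r)$ entries in expectation, for a total of $O(nm_r/\ell^3)$. Markov's inequality applies again.

(d) Every stage has a checkpoint. A stage in layer $r$ enters $\mathrm{hub}_r$ at least $T_r/\ell^2$ times, except with probability $O(\ell^{-2})$. The stays are geometric with mean $1/w_r$. By Chebyshev's inequality they total at least $T_r/(2\ell^2w_r)$ steps, except with probability $O(\ell^{-2})$. This is at least $K$, because
$$\frac{T_r}{w_r}\ge\frac{n^22^{-h}}{\theta_{r-1}\theta_L\ell^4}\ge\frac{n2^{-h(L+1)}}{\varepsilon^2\ell^4}.$$

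**2. A Good Policy Performs the Search.** Assume (a) and (b). Read the learner's policy at a checkpoint as answering "$Z_j\ge\tau_j$" when it takes action $1$ at $\mathrm{choice}_j$ in that stage.

Suppose more than $2d/\ell^3$ answers are wrong. Then at least $d/\ell^3$ wrong answers concern indices that are not exceptional in (b). For those indices, $Z_j-\tau_j+\psi_j$ has the sign of $Z_j-\tau_j$ and absolute value at least $\Delta/(2\ell^4)$. By (B.2) and $w_r\theta_r=\varepsilon\sqrt n$, the policy's loss at $\mathrm{hub}_r$ is at least
$$\gamma w_r\cdot\frac1{\ell^3}\cdot\frac{\gamma\theta_r}{16gn\ell}\cdot\frac{\Delta}{2\ell^4}=\frac{\gamma^2\ell^2}{32g}\,\varepsilon>\varepsilon .$$
So a checkpoint that is not a mistake has at most $2d/\ell^3$ wrong answers.

**3. Some Sheet Is Missing from Memory.** Let $M$ be the memory at the start of the phase, and let $\mathbf X$ be the collection of all sheets. Except with probability $2^{-n}$, we have $p(M|\omega)\ge2^{-B-n}$. In that case Bayes' rule gives
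$$\prod_\sigma p(X^\sigma\mid M,\omega,X^{<\sigma})=p(\mathbf X\mid M,\omega)\le2^{B+n-Lhn^2A}.$$
There are $LAg$ sheets. By (B.1), one of them satisfies
$$p(X^\sigma\mid M,\omega,X^{<\sigma})\le2^{-hdn/L+n}.\tag{B.3}$$

For a sheet $\sigma$ in layer $r$ and a set $J$ of at most $n/\ell^2$ core rows, let $W_{\sigma,J}$ consist of $(M,\omega,X^{<\sigma})$ and the three items below. We add them in order and bound their effect on the conditional probability of $X^\sigma$.

(i) *The first $m_r$ entries of every tape.* The sheets before $\sigma$ determine every tape's distribution up to relative error $2\theta_{r-1}$. Each entry thus has relative entropy $O(\theta_{r-1}^2)$ with respect to a known distribution. The conditional mutual information between $X^\sigma$ and these entries is therefore $O(nAm_r\theta_{r-1}^2)=O(n^2)$.

This mutual information is the mean of $\log_2\Lambda$, where $\Lambda$ is the factor by which the conditional probability of $X^\sigma$ changes. Since $\mathbb E[1/\Lambda]\le1$, the negative part of $\log_2\Lambda$ has mean $O(1)$. By Markov's inequality, $\Lambda\le2^{n^2\sqrt\ell}$ with probability $1-o(1)$.

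(ii) *The seeds of all later tape entries, the shifts $\zeta$ of this phase, and the vectors $f$ of its earlier tests.* These are independent of the sheets and of everything listed so far, so they change nothing.

(iii) *All hidden digits of the rows in $J$.* These form a string of $o(n^2)$ bits. Its conditional probability is at least $2^{-n^2}$, except with probability $2^{-n^2/2}$. Outside that event, it multiplies the conditional probability of $X^\sigma$ by at most $2^{n^2}$.

There are $O(1)$ sheets and $2^{O(n/\ell)}$ sets $J$, and $hdn=\Theta(\ell n^2)$. Hence, with probability $1-o(1)$, there is a sheet $\sigma$ such that
$$p(X^\sigma\mid W_{\sigma,J})\le2^{-hdn/(2L)}\quad\text{for every }J.\tag{B.4}$$
For fixed $\sigma$ and $J$, the vector $f$ of the test of $\sigma$ is independent of $(X^\sigma,W_{\sigma,J})$.

**4. The Learner Would Predict $X^\sigma f$.** Fix $\sigma$, $J$, and sets $E_1,\dots,E_h\subseteq[d]$ of size at most $2d/\ell^3$. There are $2^{O(n/\ell)}$ such choices. For each, define a predictor $\varphi(W_{\sigma,J},f)$ as follows.

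Simulate the learner from the start of the phase. Tape entries up to position $m_r$ are given, and later entries of rows in $J$ are computed from their seeds. The rewards of earlier tests are functions of $W_{\sigma,J}$.

In stage $l$ of the test of $\sigma$, compute the midpoints $\tau_j$, and hence the rewards, from the answers obtained so far. At the checkpoint, read the policy's answers and reverse those in $E_l$. After $h$ stages, output the left endpoints of the final search intervals. If a required tape entry is unavailable or a checkpoint does not occur, output $0$.

Suppose (a)–(d) and (B.4) hold and no checkpoint is a mistake. Take $\sigma$ from (B.4), and let $r$ be its layer. Let $J$ be the rows read beyond position $m_r$ by the end of its test, and let $E_l$ be the wrong answers in stage $l$. These choices are admissible by (c) and Step 2. By induction over the stages, the simulation coincides with the actual run, so $\|X^\sigma f-\varphi\|_\infty\le\Delta$.

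Apply Lemma 5 with $\kappa=1/(2L)$ and take a union bound over the choices. The event just described has probability at most $2^{O(n/\ell)}2^{-\Omega(n)}=o(1)$. So some checkpoint is a mistake with probability $1-o(1)$.

**5. Counting Mistakes.** Different pairs (phase, $k$) have disjoint sets of checkpoints. The expected fraction of the $\Phi K$ pairs without a mistake is $o(1)$. With probability $1-o(1)$, the learner therefore makes at least
$$\Phi K/2\ \ge\ S^{1-6\xi}\,Q2^{-b}/\varepsilon^2$$
mistakes. By averaging, this happens with probability above $1/2$ on some fixed instance. Hence $N(bS^2A)\ge S^{1-6\xi}Q2^{-b}/\varepsilon^2$ for $b\le\log_2S$.

Finally, take the family built for $b=0$ and consider only its first phase. The initial memory is a function of $\omega$, so Step 3 holds with $B=0$, whatever the learner's memory size. The same argument gives $N(bS^2A)\ge S^{1-6\xi}/\varepsilon^2$ for every $b$. This also covers $b>\log_2S$, where $Q2^{-b}\le1$.

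The larger of the two bounds is at least half their sum, and $6\xi<\nu$. This proves the theorem. ∎
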